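# Spectral and nuclear norm bounds through overlapping subtensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Chen and Li, and Kong bounded the spectral and nuclear norms of a tensor by the norms of the subtensors in a partition. We remove the assumption that the subtensors are disjoint. For a cover in which every entry is used at most $k$ times, we prove bounds that reduce exactly to the partition bounds when $k=1$. For $k\ge2$, the two upper bounds acquire factors that depend on the overlaps and on the dimensions. For every fixed order and every fixed $k$, these factors are optimal up to logarithms for tensors with equal dimensions, when subtensors may have arbitrary index sets. For matrices covered by submatrices with consecutive columns, the spectral bound holds with an absolute constant, whatever the overlaps. Two explicit examples are given, one of which shows that this last statement fails for third order tensors.

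**Keywords:** tensor norm, spectral norm, nuclear norm, tensor partition, tensor cover

**MSC:** 15A60, 15A69

## 1 Introduction

Let $d\ge2$, $[n]=\{1,\dots,n\}$ and $\Omega=[n_1]\times\cdots\times[n_d]$. We regard a tensor $\mathcal T\in\mathbb R^{n_1\times\cdots\times n_d}$ as a real function on $\Omega$. A *box* is a set $B=I_1\times\cdots\times I_d\subseteq\Omega$, where the $I_l$ need not be intervals, and the restriction $\mathcal T|_B$ is a *subtensor*. For $E\subseteq\Omega$, the tensor $1_E\mathcal T$ agrees with $\mathcal T$ on $E$ and vanishes elsewhere.

Calligraphic letters stand for tensors and bold letters for vectors and matrices. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|_F$ for its norm, $\circ$ for the outer product, and $\|\cdot\|_p$ for the vector $p$-norm. We also put
$$V=n_1n_2\cdots n_d,\qquad \rho=V/\max_l n_l .$$

**Definition 1.1.** *The spectral norm and the nuclear norm of $\mathcal T$ are*
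$$\|\mathcal T\|_\sigma=\max_{\|\mathbf w_1\|_2=\cdots=\|\mathbf w_d\|_2=1}\langle\mathcal T,\mathbf w_1\circ\cdots\circ\mathbf w_d\rangle,\qquad \|\mathcal T\|_\star=\max_{\|\mathcal X\|_\sigma\le1}\langle\mathcal T,\mathcal X\rangle .$$

Both norms are NP-hard to compute for $d\ge3$ (see [1]), so it is useful to estimate them from subtensors.

**Definition 1.2.** *Let $B_1,\dots,B_m$ be nonempty boxes with union $\Omega$, and let $\mathcal T_j=\mathcal T|_{B_j}$. We call $\{\mathcal T_1,\dots,\mathcal T_m\}$ a cover of $\mathcal T$. It is a $(k,D)$-cover if*

- *every index lies in at most $k$ of the boxes, and*
- *every box meets at most $D$ of the boxes, itself included.*

*With a cover we associate the vectors*
$$\mathbf a=(\|\mathcal T_1\|_\sigma,\dots,\|\mathcal T_m\|_\sigma)^T,\qquad \mathbf b=(\|\mathcal T_1\|_\star,\dots,\|\mathcal T_m\|_\star)^T .$$

One may always take $D=m$, and a partition is a cover with $k=1$. Li [2] proved the following bounds for regular partitions and conjectured them for general ones. The conjecture was settled by Chen and Li [3], who also treated $p$-norms, and independently by Kong [4]. For matrices, the spectral upper bound is already in Laplante, Lee and Szegedy [5, Lemma 21].

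**Theorem 1.1.** *[3, 4] For every partition of $\mathcal T$,*
$$\|\mathbf a\|_\infty\le\|\mathcal T\|_\sigma\le\|\mathbf a\|_2,\qquad \|\mathbf b\|_2\le\|\mathcal T\|_\star\le\|\mathbf b\|_1 .$$

Disjointness cannot simply be omitted here. The $3\times3$ matrix with zero diagonal and all other entries $1$ has spectral norm $2$. Its three principal $2\times2$ submatrices cover it, and they give $\|\mathbf a\|_2=\sqrt3$.

In this paper we determine the cost of overlaps. Theorem 3.1 extends all four inequalities to $(k,D)$-covers, and Theorem 1.1 is its case $k=1$. Theorem 3.2 shows that, for fixed $d,k$ and $n_1=\cdots=n_d=n$, the new upper bounds are optimal up to logarithms for all $n$ and $D$. In particular, if only $k$ is restricted, the best factors in front of $\|\mathbf a\|_2$ and $\|\mathbf b\|_1$ are, up to logarithms,
$$n^{\frac{d(d-1)(k-1)}{2(dk-1)}}\qquad\text{and}\qquad n^{\frac{(d-1)(k-1)}{2k}} .$$
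For a matrix with every entry covered at most twice, these are $n^{1/3}$ and $n^{1/4}$. Theorem 3.3 shows that the spectral factor is less than $5$ for any cover of a matrix by submatrices with consecutive columns. We know of no earlier bounds of this kind for covers.

Section 2 collects the known facts we use. Section 3 contains the theorems and the examples, and Section 4 concludes.

## 2 Preliminaries

The first lemma is standard; see [1, 2]. Part (iii) follows by splitting a tensor into its $\rho$ longest fibers, and by duality.

**Lemma 2.1.** *(i) We have $|\langle\mathcal T,\mathcal X\rangle|\le\|\mathcal T\|_\sigma\|\mathcal X\|_\star$ and $\|\mathcal T\|_\sigma\le\|\mathcal T\|_F\le\|\mathcal T\|_\star$. The three norms agree on rank-one tensors, and $\|\mathcal T\|_\star$ is the minimum of $\sum_i\|\mathcal W_i\|_F$ over all decompositions $\mathcal T=\sum_i\mathcal W_i$ into rank-one tensors.*

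*(ii) For a box $B$, the tensors $1_B\mathcal T$ and $\mathcal T|_B$ have the same three norms, and these do not exceed the corresponding norms of $\mathcal T$. If $\mathcal W$ has rank one, then $1_B\mathcal W$ has rank at most one. Entrywise multiplication by a rank-one tensor of signs preserves all three norms.*

*(iii) We have $\|\mathcal T\|_F\le\sqrt\rho\,\|\mathcal T\|_\sigma$ and $\|\mathcal T\|_\star\le\sqrt\rho\,\|\mathcal T\|_F$, where $\rho\le V^{(d-1)/d}$.*

**Definition 2.1.** *A unit vector is flat if its nonzero entries have equal absolute values. For a mode $l$, let $\|\mathcal T\|_{[l]}$ be the maximum of $|\langle\mathcal T,\mathbf w_1\circ\cdots\circ\mathbf w_d\rangle|$ over flat vectors none of which has more nonzero entries than $\mathbf w_l$.*

Passing to flat vectors and ordering them by support size is a device used by Brubaker and Vempala [6].

**Lemma 2.2.** *If all dimensions of $\mathcal T$ are at most $s$, then $\|\mathcal T\|_\sigma\le(1+\ln s)^{d/2}\max_l\|\mathcal T\|_{[l]}$.*

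*Proof.* Let $w_1\ge w_2\ge\cdots$ be the absolute values of the entries of a unit vector, followed by zeros. The vector is a combination of flat vectors with coefficients $\sqrt i\,(w_i-w_{i+1})\ge0$. Their sum is
$$\sum_{i\le s} w_i(\sqrt i-\sqrt{i-1})\le\Big(\sum_{i\le s}1/i\Big)^{1/2}\le(1+\ln s)^{1/2}.$$
Now expand in every mode. □

We also need Hoeffding's inequality and the matrix Chernoff bound. A *random sign* is uniformly distributed on $\{-1,1\}$.

**Lemma 2.3.** *(i) [7] For independent random signs $\xi_i$, real $c_i$ and $z>0$,*
$$\mathbb P\Big(\Big|\sum_i c_i\xi_i\Big|>z\Big)\le2\exp\Big(-\frac{z^2}{2\sum_i c_i^2}\Big).$$

*(ii) [8, Theorem 1.1] Let $\mathbf X_i$ be independent positive semidefinite $N\times N$ random matrices with $\|\mathbf X_i\|_\sigma\le R$, and let $\mu=\|\sum_i\mathbb E\mathbf X_i\|_\sigma>0$. Then for $z\ge\mu$,*
$$\mathbb P\Big(\Big\|\sum_i\mathbf X_i\Big\|_\sigma\ge z\Big)\le N(e\mu/z)^{z/R}.$$

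## 3 Main results

We begin with a lemma that combines two known ideas. One is that subtensors of a rank-one tensor have rank at most one, as in [4, 5]. The other is that inclusion–exclusion stops early when few sets overlap, which is familiar from communication complexity with few witnesses [9].

**Lemma 3.1.** *Let the boxes $B_1,\dots,B_m$ satisfy the two conditions listed in Definition 1.2. Let $U$ be their union, which may be smaller than $\Omega$. Then*
$$\|1_U\mathcal T\|_\sigma^2\le(2^k-1)D^{k-1}\sum_j\|\mathcal T_j\|_\sigma^2,\qquad \|1_U\mathcal T\|_\star\le(2D)^{(k-1)/2}\sum_j\|\mathcal T_j\|_\star .$$

*Proof.* The sets $E_j=B_j\setminus\bigcup_{i<j}B_i$ partition $U$. Put $B_J=\bigcap_{i\in J}B_i$, and let $\mathscr J_j$ consist of the sets $J\subseteq[j]$ with $j\in J$ and $B_J\ne\emptyset$. Then
$$1_{E_j}=\sum_{J\in\mathscr J_j}(-1)^{|J|-1}1_{B_J}.$$
Every $J\in\mathscr J_j$ arises by adjoining to $j$ the labels of $k-1$ boxes that meet $B_j$, with repetitions and $j$ itself allowed. Hence $|\mathscr J_j|\le D^{k-1}$. For a rank-one tensor $\mathcal W$, Lemma 2.1 and the Cauchy–Schwarz inequality give
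$$\|1_{E_j}\mathcal W\|_\star^2\le D^{k-1}\sum_{J\in\mathscr J_j}\|1_{B_J}\mathcal W\|_F^2. \tag{1}$$

An index lies in at most $2^k-1$ of the sets $B_J$. So the sum of (1) over $j$ is at most $(2^k-1)D^{k-1}\|\mathcal W\|_F^2$. The first assertion now follows from
$$\langle1_U\mathcal T,\mathcal W\rangle=\sum_j\langle1_{B_j}\mathcal T,1_{E_j}\mathcal W\rangle\le\sum_j\|\mathcal T_j\|_\sigma\|1_{E_j}\mathcal W\|_\star .$$

For fixed $j$, an index lies in at most $2^{k-1}$ of the sets $B_J$ with $J\in\mathscr J_j$. Thus (1) gives $\|1_{E_j}\mathcal W\|_\star\le(2D)^{(k-1)/2}\|\mathcal W\|_F$. Applying this to an optimal rank-one decomposition of $1_{B_j}\mathcal T$ yields $\|1_{E_j}\mathcal T\|_\star\le(2D)^{(k-1)/2}\|\mathcal T_j\|_\star$. Summing over $j$ proves the second assertion. □

**Theorem 3.1.** *Let $\{\mathcal T_1,\dots,\mathcal T_m\}$ be a $(k,D)$-cover of $\mathcal T\in\mathbb R^{n_1\times\cdots\times n_d}$, and put*
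$$\alpha=\min\{D,\,V^{(d-1)/(dk-1)}\},\qquad\beta=\min\{D,\,\rho^{1/k}\}.$$
*Then*
$$\|\mathbf a\|_\infty\le\|\mathcal T\|_\sigma\le(6\alpha)^{(k-1)/2}\|\mathbf a\|_2, \tag{2}$$
*and*
$$k^{-1/2}\|\mathbf b\|_2\le\|\mathcal T\|_\star\le(6\beta)^{(k-1)/2}\|\mathbf b\|_1. \tag{3}$$

*Proof.* The lower bound in (2) is Lemma 2.1(ii). For the lower bound in (3), take an optimal rank-one decomposition $\mathcal T=\sum_i\mathcal W_i$. Then $b_j\le\sum_i\|1_{B_j}\mathcal W_i\|_F$, so
$$\|\mathbf b\|_2\le\sum_i\Big(\sum_j\|1_{B_j}\mathcal W_i\|_F^2\Big)^{1/2}\le\sqrt k\,\|\mathcal T\|_\star .$$

Lemma 3.1 gives both upper bounds with $D$ in place of $\alpha$ and $\beta$. This settles $k=1$. It remains to treat the second term of each minimum for $k\ge2$.

For (2), put $\mu=V^{(d-1)/(dk-1)}$ and order the boxes by decreasing cardinality. Let $U=\bigcup_{j\le\mu}B_j$. This union involves at most $\mu$ boxes, so Lemma 3.1 gives
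$$\|1_U\mathcal T\|_\sigma^2\le(2^k-1)\mu^{k-1}\sum_{j\le\mu}a_j^2 .$$
Since $\sum_j|B_j|\le kV$, we have $|B_j|\le kV/\mu$ for $j>\mu$. Also $(V/\mu)^{(d-1)/d}=\mu^{k-1}$. Lemma 2.1(iii), applied to these subtensors, gives
$$\|\mathcal T-1_U\mathcal T\|_\sigma^2\le\sum_{j>\mu}\|\mathcal T_j\|_F^2\le k\mu^{k-1}\sum_{j>\mu}a_j^2 .$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|\mathcal T\|_\sigma^2\le(2^k-1+k)\mu^{k-1}\|\mathbf a\|_2^2\le(6\mu)^{k-1}\|\mathbf a\|_2^2 .$$

For (3), put $\mu=\rho^{1/k}$, order the boxes by decreasing $b_j$, and again let $U=\bigcup_{j\le\mu}B_j$. Lemma 3.1 gives $\|1_U\mathcal T\|_\star\le(2\mu)^{(k-1)/2}\|\mathbf b\|_1$. For $j>\mu$ we have $b_j\le\|\mathbf b\|_1/\mu$, so
$$\|\mathcal T-1_U\mathcal T\|_\star^2\le\rho\sum_{j>\mu}\|\mathcal T_j\|_F^2\le\rho\sum_{j>\mu}b_j^2\le\frac\rho\mu\|\mathbf b\|_1^2=\mu^{k-1}\|\mathbf b\|_1^2 .$$
Since $2^{(k-1)/2}+1\le6^{(k-1)/2}$ for $k\ge2$, the proof is complete. □

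Both lower bounds are attained by a tensor with a single nonzero entry that lies in exactly $k$ boxes. To show that the upper bounds are nearly attained, we use the following random tensor.

Given positive integers $t,Q,r$, index every mode by $X=[t]\times[Q]^r$. Write an index of the tensor as $x=(x_1,\dots,x_d)$, with $x_l=(u_l,v_{l1},\dots,v_{lr})$. We call the $v_{li}$ *digits* and put $v^i=(v_{1i},\dots,v_{di})$. Take independent random signs $f_{il}(y,v)$ for $i\in[r]$, $l\in[d]$, $y\in X$ and $v\in[Q]^d$. Define
$$\mathcal S_i(x)=\prod_{l=1}^df_{il}(x_l,v^i),\qquad\mathcal S(x)=\prod_{i=1}^r\mathcal S_i(x). \tag{4}$$
The tensor $\mathcal S_i$ has rank one on each of the $Q^d$ boxes obtained by fixing $v^i$. Nevertheless, for suitable parameters, $\mathcal S$ has almost the smallest spectral norm that Lemma 2.1(iii) allows.

**Lemma 3.2.** *Let $q\ge2$ be an integer, $Q=q^{d-1}$, $t=q^r$ and $s=|X|=q^{dr}$. Then*
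$$\mathbb E\|\mathcal S\|_\sigma^2\le Cs(1+\ln s)^C,$$
*where $C$ depends only on $d$ and $r$.*

*Proof.* A *face* is a box obtained by fixing the values of some digits, possibly none. There are at most $(Q+1)^{dr}\le s^d$ faces. A *tube* is a face whose free digits are exactly those of one mode.

*Step 1: tubes.* Let $F$ be a tube with free mode $l$. Unfold $\mathcal S|_F$ into a matrix $\mathbf A$ with rows $x_l$ and columns $y=(u_h)_{h\ne l}$. It has $N=t^{d-1}=Q^r$ columns, and $\|\mathcal S|_F\|_\sigma\le\|\mathbf A\|_\sigma$.

On $F$, the vector $v^i$ is determined by $v_{li}$, and the factors $f_{il}$ only change the signs of rows. For $c\in[Q]$, let $g_{ic}(y)$ be the value of $\prod_{h\ne l}f_{ih}(x_h,v^i)$ when $v_{li}=c$. The sign vectors $\mathbf g_{ic}$ are independent, and $\mathbb E\,g_{ic}(y)g_{ic}(y')=0$ for $y\ne y'$. We have $\mathbf A^T\mathbf A=t\mathbf G_r$, where $\mathbf G_0$ is the all-ones matrix and
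$$\mathbf G_i=\sum_{c=1}^Q\operatorname{diag}(\mathbf g_{ic})\,\mathbf G_{i-1}\operatorname{diag}(\mathbf g_{ic}).$$

The diagonal entries of $\mathbf G_{i-1}$ equal $Q^{i-1}$. Conditionally on $\mathbf G_{i-1}$, the summands are independent and positive semidefinite, each has norm $\|\mathbf G_{i-1}\|_\sigma$, and their sum has mean $Q^i\mathbf I$, with $Q^i\le N$. Put $\theta=8+(2d+1)\ln s>e^2$. By Lemma 2.3(ii),
$$\mathbb P\big(\|\mathbf G_i\|_\sigma\ge\theta\max\{N,\|\mathbf G_{i-1}\|_\sigma\}\big)\le Ne^{-\theta}\le s^{-2d}.$$
We have $\|\mathbf G_0\|_\sigma=N$ and $tN=s$. So, outside an event of probability at most $rs^{-d}$, every tube satisfies
$$\|\mathcal S|_F\|_\sigma^2\le\theta^rs. \tag{5}$$

*Step 2: splitting a face.* Let $F$ be a face and $l$ a mode such that some digit $v_{hi}$ with $h\ne l$ is free. Choose one such $i$. Split $F$ into faces $F_\nu$ by fixing all the digits $v_{hi}$ with $h\ne l$. Each $F_\nu$ has fewer free digits than $F$, and has the same index set as $F$ in mode $l$.

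On $F_\nu$, the factor $f_{il}(x_l,v^i)$ is a sign $\xi(\nu,x_l)$, and distinct pairs $(\nu,x_l)$ give independent signs. Condition on all the functions $f_{i'l'}$ other than $f_{il}$. By Lemma 2.1(ii), this determines $M=\max_\nu\|\mathcal S|_{F_\nu}\|_\sigma$.

Take flat vectors $\mathbf w_1,\dots,\mathbf w_d$ such that $\mathbf w_l$ has $\omega$ nonzero entries and the others have at most $\omega$. Then
$$\langle\mathcal S|_F,\mathbf w_1\circ\cdots\circ\mathbf w_d\rangle=\sum_{\nu,x_l}\xi(\nu,x_l)\,w_l(x_l)\,c_\nu(x_l).$$
Here $\mathbf c_\nu$ is the contraction of $\mathcal S|_{F_\nu}$, with the factor $f_{il}$ removed, against the restrictions $\mathbf w_h^\nu$ of the vectors $\mathbf w_h$, $h\ne l$. Thus $\|\mathbf c_\nu\|_2\le M\prod_{h\ne l}\|\mathbf w_h^\nu\|_2$.

The projections of the $F_\nu$ onto the modes $h\ne l$ partition the projection of $F$. Hence $\sum_\nu\prod_{h\ne l}\|\mathbf w_h^\nu\|_2^2=1$, and
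$$\sum_{\nu,x_l}w_l(x_l)^2c_\nu(x_l)^2\le M^2/\omega .$$

For given $\omega$ there are at most $(2s)^{d\omega}$ choices of the flat vectors. With $\tau=(6d\ln(2s))^{1/2}$, Lemma 2.3(i) gives
$$\mathbb P\big(\|\mathcal S|_F\|_{[l]}>\tau M\big)\le\sum_{\omega\ge1}2(2s)^{d\omega}e^{-\omega\tau^2/2}\le s^{-2d}.$$
So, outside an event of probability at most $ds^{-d}$, all such pairs $(F,l)$ satisfy
$$\|\mathcal S|_F\|_{[l]}\le\tau\max_\nu\|\mathcal S|_{F_\nu}\|_\sigma. \tag{6}$$

*Step 3: induction.* Assume (5) and (6), and put $L=\tau(1+\ln s)^{d/2}$. We claim that a face $F$ with $g$ free digits satisfies
$$\|\mathcal S|_F\|_\sigma\le L^{g+1}(\theta^rs)^{1/2}.$$
Fix a mode $l$. If all digits of the other modes are fixed, as is always the case for $g=0$, then $F$ lies in a tube and (5) applies. Otherwise (6) and the induction hypothesis apply. In both cases $\|\mathcal S|_F\|_{[l]}\le\tau L^g(\theta^rs)^{1/2}$, and Lemma 2.2 proves the claim.

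Finally, $\|\mathcal S\|_\sigma^2\le s^d$ always. Therefore $\mathbb E\|\mathcal S\|_\sigma^2\le L^{2dr+2}\theta^rs+d+r$. □

**Theorem 3.2.** *For all $d,k\ge2$ there are $c,C>0$ with the following property. Let $n,D$ be positive integers, and define $\alpha,\beta$ as in Theorem 3.1 with $n_1=\cdots=n_d=n$. Then some nonzero tensor of this size has a $(k,D)$-cover with*
$$\|\mathcal T\|_\sigma\ge\frac{c\,\alpha^{(k-1)/2}}{(1+\ln\alpha)^C}\,\|\mathbf a\|_2, \tag{7}$$
*and some nonzero tensor of this size has a $(k,D)$-cover with*
$$\|\mathcal T\|_\star\ge\frac{c\,\beta^{(k-1)/2}}{(1+\ln\beta)^C}\,\|\mathbf b\|_1. \tag{8}$$

*Proof.* Let $\gamma=\alpha$ for (7) and $\gamma=\beta$ for (8), and put $\kappa=k2^{d-1}$. If $\gamma<\kappa2^{d(d-1)}$, the cover by one box suffices for small $c$. Otherwise let $q\ge2$ be the largest integer with $\kappa q^{d(d-1)}\le\gamma$, and put $Q=q^{d-1}$. Then $Q^d$ and $\gamma$ agree up to a constant factor. Below, $\lesssim$ and $\gtrsim$ hide a constant and a power of $1+\ln q$, both depending only on $d,k$.

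*The cover.* Use (4) with $r=k$, taking $t=q^{k-1}$ for (7) and $t=q^k$ for (8). The dimension $n_0=|X|$ is $q^{dk-1}$ or $q^{dk}$, respectively. In both cases $n_0\le n$, by the definition of $\gamma$. It suffices to work on $X^d$, since we can pad with zeros and cover the new entries by singletons.

For $i\in[k]$, $v\in[Q]^d$ and signs $\varepsilon_1,\dots,\varepsilon_d$ with product $-1$, consider the box
$$\{x:\ v^i=v,\ \ f_{il}(x_l,v)=\varepsilon_l\text{ for all }l\}. \tag{9}$$
For fixed $i$, these boxes partition $\{\mathcal S_i=-1\}$. Take all nonempty boxes (9), together with the singletons of
$$Z=\{x:\ \mathcal S_1(x)=\cdots=\mathcal S_k(x)=1\}.$$
There are at most $\kappa Q^d\le D$ boxes (9), and the singletons meet no other box. So this is a $(k,D)$-cover.

For each $x$, the values $\mathcal S_1(x),\dots,\mathcal S_k(x)$ are independent random signs. Hence
$$\mathbb E\big(\mathcal S(x)-1_Z(x)\big)=-2^{-k}. \tag{10}$$

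*Proof of (7).* Let $\mathcal T=\mathcal S-1_Z$. It vanishes on $Z$ and equals $\mathcal S$ on the boxes (9). By (10) and convexity,
$$\mathbb E\|\mathcal T\|_\sigma^2\ge\|\mathbb E\mathcal T\|_\sigma^2=4^{-k}n_0^d .$$

On the box $\{v^i=v\}$, the factor $\mathcal S_i$ is a rank-one tensor of signs. The product of the other factors there is distributed as the tensor of Lemma 3.2, with $r=k-1$ and $s=q^{d(k-1)}=n_0/Q$. Every box (9) lies in such a box, so $\mathbb E\|\mathbf a\|_2^2\lesssim Q^ds$.

Let $K$ be the largest value of $\|\mathcal T\|_\sigma/\|\mathbf a\|_2$ over the finitely many outcomes with $\mathcal T\ne0$. Then $\mathbb E\|\mathcal T\|_\sigma^2\le K^2\,\mathbb E\|\mathbf a\|_2^2$, and so
$$K^2\gtrsim\frac{n_0^d}{Q^ds}=s^{d-1}=(Q^d)^{k-1}.$$
This proves (7).

*Proof of (8).* Let $\mathcal T$ equal $0$ on $Z$ and $1$ elsewhere. On a box $B$ of the form (9), its nuclear norm is $|B|^{1/2}$. These boxes have total cardinality at most $kn_0^d$, so $\|\mathbf b\|_1\le(\kappa Q^d\,kn_0^d)^{1/2}$.

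Let $K$ now be the largest value of $\|\mathcal T\|_\star/\|\mathbf b\|_1$ over the outcomes with $\mathcal T\ne0$. Since $\langle\mathcal T,\mathcal S\rangle=\sum_x(\mathcal S(x)-1_Z(x))$, equation (10) gives
$$2^{-k}n_0^d=|\mathbb E\langle\mathcal T,\mathcal S\rangle|\le K(\kappa kQ^dn_0^d)^{1/2}\,\mathbb E\|\mathcal S\|_\sigma .$$
Lemma 3.2 with $r=k$ gives $\mathbb E\|\mathcal S\|_\sigma\lesssim n_0^{1/2}$. Hence $K^2\gtrsim n_0^{d-1}/Q^d=(Q^d)^{k-1}$, which proves (8). □

The boxes (9) have scattered index sets. For matrices, the polynomial loss disappears as soon as the column sets are intervals. The nuclear part of the next proof uses the classical dyadic splitting of a triangular truncation (cf. [10]).

**Theorem 3.3.** *Let $\mathbf T\in\mathbb R^{n_1\times n_2}$ be covered by boxes $Y_j\times I_j$, where every $I_j$ consists of consecutive columns. Then, with no restriction on the overlaps,*
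$$\|\mathbf T\|_\sigma\le(2+2\sqrt2)\,\|\mathbf a\|_2,\qquad \|\mathbf T\|_\star\le\big(4+2\log_2\log_2(2n_2)\big)\|\mathbf b\|_1 .$$

*Proof.* Represent the columns $c$ by consecutive intervals $P_c$ of the real line, starting at $0$. All intervals are closed on the left and open on the right, and the lengths $|P_c|\ge0$ will be chosen below. Put $\tilde I_j=\bigcup_{c\in I_j}P_c$.

Let $\mathscr D_j$ be the family of maximal dyadic intervals contained in $\tilde I_j$. They are disjoint and cover its interior. At most two have any given length, since among three the middle one would have its parent in $\tilde I_j$.

Distinct powers of two $\lambda_i$ satisfy $\sum\sqrt{\lambda_i}\le(1+\sqrt2)(\sum\lambda_i)^{1/2}$. This follows by induction on the number of terms, and then by passing to the limit, because
$$\sqrt\lambda+(1+\sqrt2)\sqrt{\lambda'}\le(1+\sqrt2)\sqrt{\lambda+\lambda'}\qquad(0\le\lambda'\le\lambda).$$
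Splitting $\mathscr D_j$ into two families with distinct lengths, we obtain
$$\sum_{H\in\mathscr D_j}|H|^{1/2}\le(2+\sqrt2)\,|\tilde I_j|^{1/2}. \tag{11}$$

For each row $y$, choose a minimal set $J(y)\subseteq\{j:y\in Y_j\}$ whose intervals $I_j$ cover all columns. By minimality, each column lies in at most two of them. Call the maximal members of $\bigcup_{j\in J(y)}\mathscr D_j$ the *tiles* of $y$. They partition $\bigcup_cP_c$, up to finitely many points.

Assign each tile to the leftmost $\tilde I_j$, $j\in J(y)$, that contains it. By maximality the tile belongs to $\mathscr D_j$. Let $Y_{jH}$ be the set of rows in which $H$ is a tile assigned to $j$. Then $Y_{jH}\subseteq Y_j'\subseteq Y_j$, where $Y_j'=\{y:j\in J(y)\}$.

*The spectral norm.* Let $\mathbf w,\mathbf x$ be unit vectors, and choose $|P_c|=x_c^2$. For an interval $H$, let $\mathbf z_H$ have entries $|H\cap P_c|/x_c$, read as $0$ when $x_c=0$. Then $\|\mathbf z_H\|_2^2\le|H|$, and $\mathbf z_H$ is supported in $I_j$ for $H\in\mathscr D_j$. The sum of $\mathbf z_H$ over the tiles of any row is $\mathbf x$. By (11),
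$$\mathbf w^T\mathbf T\mathbf x=\sum_j\sum_{H\in\mathscr D_j}(1_{Y_{jH}}\mathbf w)^T\,\mathbf T\mathbf z_H\le(2+\sqrt2)\sum_ja_j\|1_{Y_j'}\mathbf w\|_2\,|\tilde I_j|^{1/2}.$$
Moreover,
$$\sum_j\|1_{Y_j'}\mathbf w\|_2^2\,|\tilde I_j|=\sum_yw_y^2\sum_{j\in J(y)}|\tilde I_j|\le2 .$$
The Cauchy–Schwarz inequality gives the first bound.

*The nuclear norm.* Choose $|P_c|=1$. Then the tiles consist of whole columns, and $|\mathscr D_j|\le L:=2\log_2(2n_2)$. The sets $E_j$ of entries assigned to $j$ partition the matrix.

In a given row, the tiles contained in $\tilde I_j$ are consecutive, and those among them assigned to an earlier interval form an initial segment. So every row of $E_j$ is a run of consecutive members of $\mathscr D_j$.

Number the members of $\mathscr D_j$ from the left as $0,1,\dots$, and split each run into maximal dyadic runs of these numbers. At most $1+\log_2L$ lengths occur, each at most twice in a row. Hence $E_j$ is a disjoint union of at most $2+2\log_2L$ sets, each of which has at most one dyadic run per row, all of one length.

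Each of these sets is a union of boxes with disjoint row sets and disjoint column sets. Restricting a matrix to such a block diagonal pattern does not increase its nuclear norm, as one sees by averaging over sign changes of the blocks of rows and columns. Thus $\|1_{E_j}\mathbf T\|_\star\le(2+2\log_2L)\,b_j$. Summing over $j$ completes the proof. □

We close with two explicit examples. Both compose a parity with inner products, in the spirit of the pattern matrix method [11]. Let $q=2^h\ge16$ and $G=\mathbb F_2^h$. As before, $\mathcal S=\prod_i\mathcal S_i$, and $Z$ is the set where all $\mathcal S_i$ equal $1$. The entries of $Z$ are covered by singletons.

**Example 3.1.** Index rows by $x\in G^k$ and columns by $y\in G^k$, and let $\mathcal S_i=(-1)^{x_i\cdot y_i}$. The boxes $\{x_i=c\}\times\{c\cdot y_i=1\}$, for $i\in[k]$ and $c\ne0$, complete a $(k,kq)$-cover.

Here $\mathcal S$ is a Hadamard matrix, so $\|\mathcal S\|_\sigma=q^{k/2}$. Also $|Z|\ge2^{-k}q^{2k}$. Testing $1_Z$ against the all-ones matrix and against $\mathcal S$ gives
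$$\|1_Z\|_\sigma\ge2^{-k}q^k,\qquad\|1_Z\|_\star\ge2^{-k}q^{3k/2}.$$
For $\mathcal T=\mathcal S-1_Z$ we therefore have
$$\|\mathcal T\|_\sigma\ge2^{-k-1}q^k,\qquad\|\mathbf a\|_2\le\sqrt k\,q^{(k+1)/2}.$$
For $\mathcal T=1-1_Z$ we have
$$\|\mathcal T\|_\star\ge2^{-k-1}q^{3k/2},\qquad\|\mathbf b\|_1\le k\,q^{k+1/2}.$$
Both ratios are at least $q^{(k-1)/2}/(k2^{k+1})$. So, when the dimensions are unrestricted, the factor $D^{(k-1)/2}$ in (2) and (3) is optimal up to a constant depending on $k$, with no logarithm.

**Example 3.2.** Let $n=q^2$. Index the three modes by $x=(x_1,x_2)$, $y=(y_1,y_2)$ and $z=(z_1,z_2)$ in $G^2$, ordered lexicographically. Put
$$\mathcal S_1=(-1)^{y_1\cdot z_2},\quad\mathcal S_2=(-1)^{z_1\cdot x_2},\quad\mathcal S_3=(-1)^{x_1\cdot y_2},\quad\mathcal T=\mathcal S-1_Z .$$
Cover $\{\mathcal S_1=-1\}$ by the boxes obtained by fixing $y_1$ and $z$, and treat $\mathcal S_2,\mathcal S_3$ cyclically. All boxes are products of intervals, and $k=3$.

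On each of these at most $3q^3$ boxes, $\mathcal T$ is a $q^2\times q$ sign matrix with orthogonal columns. Hence $\|\mathbf a\|_2^2\le3q^5$. The entries of $\mathcal S$ sum to $q^3$, and $|Z|=(q(q+1)/2)^3$. Testing against the all-ones tensor gives
$$\|\mathcal T\|_\sigma\ge\Big(\frac{q+1}2\Big)^3-1\ge\frac{q^3}8\ge\frac{n^{1/4}}{14}\,\|\mathbf a\|_2 .$$
So the absolute constant in Theorem 3.3 has no analogue for third order tensors, even with consecutive indices in every mode.

## 4 Conclusions

We have extended the partition bounds of [2–4] to covers by overlapping subtensors, with Theorem 1.1 as the case $k=1$. For fixed order, fixed $k$ and equal dimensions, the additional factors in the upper bounds are optimal up to logarithms over all covers. For matrices with consecutive column sets, they drop to a constant for the spectral norm and to a double logarithm for the nuclear norm.

We have not determined whether the logarithms in Theorem 3.2 can be removed, nor the best factors in Theorem 3.3. The exact growth rate for covers by products of intervals when $d\ge3$ also remains open.

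## References

[1] Friedland S., Lim L.-H., Nuclear norm of higher-order tensors, Math. Comput., 2018, 87, 1255-1281

[2] Li Z., Bounds on the spectral norm and the nuclear norm of a tensor based on tensor partitions, SIAM J. Matrix Anal. Appl., 2016, 37, 1440-1452

[3] Chen B., Li Z., On the tensor spectral p-norm and its dual norm via partitions, Comput. Optim. Appl., 2020, 75, 609-628

[4] Kong X., A concise proof to the spectral and nuclear norm bounds through tensor partitions, Open Math., 2019, 17, 365-373

[5] Laplante S., Lee T., Szegedy M., The quantum adversary method and classical formula size lower bounds, Comput. Complexity, 2006, 15, 163-196 (numbering as in arXiv:quant-ph/0501057)

[6] Brubaker S. C., Vempala S. S., Random tensors and planted cliques, 2009, arXiv:0905.2381

[7] Hoeffding W., Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc., 1963, 58, 13-30

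[8] Tropp J. A., User-friendly tail bounds for sums of random matrices, Found. Comput. Math., 2012, 12, 389-434

[9] Karchmer M., Newman I., Saks M., Wigderson A., Non-deterministic communication complexity with few witnesses, J. Comput. System Sci., 1994, 49, 247-257

[10] Kwapień S., Pełczyński A., The main triangle projection in matrix spaces and its applications, Studia Math., 1970, 34, 43-68

[11] Sherstov A. A., The pattern matrix method, SIAM J. Comput., 2011, 40, 1969-2000
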